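# PRE-VALIDATION IN HIGH DIMENSIONS: THE NULL DISTRIBUTION AND AN ANALYTICAL TEST

Claude

*Autonomous unpublished manuscript*

Pre-validation compares a predictor derived from high-dimensional data with established predictors on the same dataset. The published limit theorems for its $t$-statistic assume a linear prediction rule, a fixed number of features and leave-one-out folds. We remove these three restrictions. For least squares we find the null limit for every number of features below the sample size. For any rule that is Lipschitz in the responses, with any design and any folds, we prove a finite-sample normal approximation under Gaussian errors, and we determine the sharp threshold on the effective dimension above which it holds. We also show that a single additional run of pre-validation estimates the null variance. This gives an analytical test with asymptotically nominal level that treats the prediction rule as a black box.

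**1. Introduction.** A prediction rule built from gene expression data is useful only if it adds something to the clinical predictors already in use. When there are too few patients for a separate test set, this has to be decided on the data that produced the rule. Pre-validation (PV) [see Tibshirani and Efron (2002)] predicts each patient from a rule fitted without that patient's fold. These predictions are then entered in a regression beside the clinical predictors, and their coefficient is tested with the usual $t$-statistic.

Höfling and Tibshirani (2008) showed that this statistic does not have its usual null distribution. For leave-one-out least squares with a fixed number $p$ of features and no other predictors, it converges to $(C_p-p)/\sqrt{C_p}$, where $C_p\sim\chi^2_p$. They also treated clinical predictors, recommended a permutation test, and left open whether one analytical test could serve a large class of models. Shang, Chatterjee, Hastie and Tibshirani (2025) extended the limit theorem to ridge regression and to correlated sets of predictors. They keep $p$ fixed, take the clinical coefficients of order $n^{-1/2}$, and use a bootstrap for nonlinear rules.

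Related questions have been studied for other cross-fitted statistics. He and Yan (2026) obtain nonnormal limits for heterogeneity tests with a fixed number of features. Fava (2026) proves a central limit theorem under stability and a locality condition, which assumes that certain conditional covariances are asymptotically uncorrelated. He estimates the variance from a diverging number of refits. His theorem allows non-Gaussian data, and neither it nor ours contains the other.

In this article we obtain the following results.

- In the model of Höfling and Tibshirani, we find the limit for all $1\le p<n$. Their law for fixed $p$ passes into a normal law with inflated variance, and then into a reflected law when $n-p$ is bounded (Theorem 1).
- For every Lipschitz rule, we bound the distance from $t$ to a normal law with explicit variance (Theorem 2). With $K$ folds and a bounded sensitivity ratio, normality holds once the effective dimension of the rule is much larger than $\min(K,\sqrt n)$ and than the squared number of clinical predictors. Both thresholds are sharp (Section 3.3).
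- Move the response by one residual standard deviation in the direction of the pre-validated predictor, repeat PV, and call the new statistic $t^+$. Above the same thresholds, $t^+-t$ estimates the null variance of $t$. This leads to the test statistic $t/\sqrt{t^+-t}$ (Theorem 4).

For linear rules, the normal limit is of the classical type for quadratic forms [see de Jong (1987)], so the main difficulty lies with nonlinear rules. We use the variance identity of Stein (1981) and Bellec and Zhang (2021), and the method of Nourdin and Peccati (2009). Bellec and Zhang (2023) obtain a central limit theorem from a linear approximation when the Jacobian of the rule is negligible. In our problem this is a case in which the standard test needs no correction. Second-order Poincaré inequalities [Chatterjee (2009), Nourdin, Peccati and Reinert (2009)] require second derivatives, which rules such as the lasso do not have. We use the fold structure to show that the rule can be smoothed at little cost, and then apply an argument of their type.

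Section 2 fixes the notation. Section 3 gives the null distribution, and Section 4 gives examples and the test. The proofs are in the Appendix.

**2. Pre-validation.** Let $y\in\mathbb R^n$ be the response, $X$ the $n\times p$ matrix of internal predictors and $Z$ the $n\times e$ matrix of external predictors. We assume that $Z$ has rank $e\ge0$ and that $\nu=n-e-1\ge n/2$. An intercept, if used, is a column of $Z$. The procedure is as follows:

1. Partition the observations into $K$ folds, where $2\le K\le n$.
2. Predict the responses in each fold with a rule trained on the other folds (the internal model).
3. Assemble the predictions into a vector $\tilde y$.
4. Regress $y$ on $\tilde y$ and $Z$ (the external model), and compute the $t$-statistic of $\tilde y$.

Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $\Pi$ be the projection onto the columns of $Z$ and let $M=I-\Pi$. Then

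$$
t=\frac{u^Ty}{\hat\sigma},\qquad u=\frac{M\tilde y}{|M\tilde y|},\qquad \hat\sigma^2=\frac{|(M-uu^T)y|^2}{\nu}. \tag{1}
$$

A statistic is set to 0 wherever it is undefined. Throughout, $N$ and $N'$ denote independent standard normal variables.

**3. Analytical results on the null distribution.**

3.1. *Least squares with any number of features.* We begin with the model of Höfling and Tibshirani (2008). The entries of $X$ and $y$ are independent $N(0,1)$. The external predictors are $Z_{ik}=y_i+\gamma_{ik}$, with independent errors $\gamma_{ik}\sim N(0,\sigma_k^2)$, where $e$ and the $\sigma_k>0$ are fixed. The internal model is least squares with $K=n$, so that

$$
\tilde y=Py,\qquad P=(I-D)^{-1}(H-D),\qquad H=X(X^TX)^{-1}X^T,\qquad D=\operatorname{diag}(H).
$$

We let $p$ depend on $n$ in any way, subject to $1\le p<n$. Put

$$
m=n-p,\qquad r=\Big(1+\sum_{k=1}^e\sigma_k^{-2}\Big)^{-1},\qquad Q_j=\frac{C_j-j}{\sqrt{C_j}},
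$$

where $C_j\sim\chi^2_j$ is independent of $N$. The number $r$ is the fraction of the variance of $y$ that $Z$ leaves unexplained.

THEOREM 1. *In this model, let $n\to\infty$.*

(i) *If $m\to\infty$, then*

$$
\sup_x\big|\Pr(t\le x)-\Pr(\sqrt r\,Q_p+\sqrt{1-r}\,N\le x)\big|\to0.
$$

*If also $p\to\infty$, then $t\xrightarrow{d}N(0,1+r)$.*

(ii) *If $m$ is fixed, then*

$$
t\xrightarrow{d}-\sqrt{r_m}\,Q_m+\sqrt{1-r_m}\,N,\qquad r_m=r\max(1-2/m,\,0).
$$

PROOF. See Appendix A.1. □

Thus the bias does not vanish as features are added. Without external predictors, and with $p$ and $m$ both large, the one-sided 5% test has limiting level $1-\Phi(1.645/\sqrt2)\approx12\%$. On the other hand, the standard test is asymptotically exact when $p=n-1$ or $p=n-2$.

For fixed $p$, part (i) recovers both theorems of Höfling and Tibshirani, with one correction. The limit printed in their Theorem 2 has the law of $Q_p+\sqrt{(1-r)/r}\,N$, which is too large by the factor $r^{-1/2}$. The last step of their proof uses the limit of $\hat\sigma^2$ in place of the limit of $\hat\sigma$.

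3.2. *General prediction rules.* From now on we condition on $X$, $Z$, the folds and any randomization in the rule. No assumption is made on $p$ or on the relationship between $X$ and $Z$. The model is

$$
y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad H_0:M\mu=0.
$$

Under $H_0$ the external predictors may have effects of any size. The model of Section 3.1 and the null model of Shang et al. (2025) are special cases.

Regard $\tilde y$ as a function of $y$. By construction, its entries in a fold do not depend on the responses in that fold. Our only assumption on the rule is

$$
|\tilde y(y)-\tilde y(y')|\le L|y-y'|\qquad\text{for all }y,y', \tag{2}
$$

for some $L>0$ that may depend on $n$. The Jacobian $J=(\partial\tilde y_i/\partial y_j)$ then exists almost everywhere and has zero diagonal. Let $s^2=E|M\tilde y|^2/\sigma^2$, which we take to be positive, and define

$$
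d=\frac{s^2}{L^2},\qquad a=1+\frac{E\|J\|_F^2}{s^2},\qquad \kappa=1+\frac{E|J^T\varepsilon|^2}{s^2},\qquad v=1+\frac{E\operatorname{tr}\{(MJ)^2\}}{s^2}.
$$

We call $d$ the *effective dimension*. For a linear rule $\tilde y=Py$ with $\mu=0$ and $e=0$, it is $\|P\|_F^2/\|P\|^2$. The *sensitivity ratio* $a$ compares the derivatives of the predictions with their size. We will see that $0\le v\le a$. The number of folds enters through the bounds

$$
a\le1+\frac nd,\qquad \kappa\le1+\min\Big\{K(a-1),\ \frac nd\Big\}. \tag{3}
$$

The bounds involving $n/d$ follow from $\|J\|\le L$. For the remaining one, let $J_k$ and $\varepsilon_k$ consist of the rows in fold $k$. They are independent, so $E|J_k^T\varepsilon_k|^2=E\|J_k\|_F^2$. Now apply the Cauchy–Schwarz inequality to $J^T\varepsilon=\sum_kJ_k^T\varepsilon_k$.

Let $\operatorname{dist}(W,W')$ be the supremum of $|E\varphi(W)-E\varphi(W')|$ over $\varphi\in C^2$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$. This distance metrizes convergence in distribution.

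THEOREM 2. *There is an absolute constant $c_0$ such that, under $H_0$, for every design, every choice of folds and every rule satisfying* (2),

$$
\operatorname{dist}(t,\sqrt v\,N)\le c_0\Big\{\Big(\frac{a\kappa}{d}\Big)^{1/4}+\frac e{\sqrt d}+\frac1{\sqrt n}\Big\}.
$$

PROOF. See Appendix A.2. □

The bound tends to 0 whenever

$$
n\to\infty,\qquad a=O(1),\qquad (\kappa+e^2)/d\to0. \tag{4}
$$

By (3), when $a$ is bounded, the last condition follows from

$$
\frac{\min(K,\sqrt n)+e^2}{d}\to0. \tag{5}
$$

In particular, suppose that $L$ is bounded and the predictions are nondegenerate, in the sense that $s^2\ge cn$ for some $c>0$. Then $a$ and $\kappa$ are automatically bounded. The error is $O(n^{-1/4}+e/\sqrt n)$ uniformly in $K$, including leave-one-out.

3.3. *Sharpness of the conditions.* The term $\min(K,\sqrt n)$ in (5) cannot be replaced by anything of smaller order.

THEOREM 3. *Let $K=K_n\to\infty$, and let the fold sizes differ by at most one. Take $e=0$, $\mu=0$ and $\sigma=1$. There are prediction rules with $L=2$, $a=O(1)$ and $d$ of exact order $\min(K,\sqrt n)$ for which*

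$$
t\xrightarrow{d}\big\{1+\tfrac12\exp(-1)\sin^2N'\big\}^{1/2}N.
$$

*This limit is not normal.*

PROOF. See Appendix A.3. □

A simpler example deals with bounded $K$ and with the term $e^2$. Form $q$ disjoint pairs of observations, with the two members of each pair in different folds. Predict each member by the response of the other, and predict 0 elsewhere. Let $Z$ consist of the indicators of $e$ of the pairs, and take $\mu=0$. Then $L=1$ and $d=2q-e$. Passing to sums and differences within pairs gives

$$
\frac{\hat\sigma}{\sigma}\,t=\frac{C_{q-e}-C'_q}{(C_{q-e}+C'_q)^{1/2}},
$$

with independent chi-squared variables. For $q=2$ and $e=0$, the limit has second moment $4/3$ and fourth moment $24/5$, so it is not normal. If $q\to\infty$ and $e/\sqrt d\to c>0$, the limit is $N(-c,2)$, which is not centered.

**4. Models and an analytical test.**

4.1. *Models covered.* We check (4) for three classes of internal models.

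4.1.1. *Linear smoothers.* Let $\tilde y=Py$. This includes least squares, ridge, kernel ridge, principal component regression and nearest neighbors, with tuning parameters that do not depend on $y$. Take $L=\|P\|$. Since $\|P\|_F^2=\|MP\|_F^2+\|\Pi P\|_F^2\le s^2+eL^2$, we have $\kappa=a\le2+e/d$. For any $p$ and $K$, condition (4) therefore reduces to $n\to\infty$ and $(1+e^2)/d\to0$.

4.1.2. *Convex penalties.* Let the rule for fold $k$ be $\tilde y_k=X_k\hat\beta$, where $\hat\beta$ minimizes

$$
\tfrac12|y_{-k}-X_{-k}\beta|^2+\tfrac\lambda2|\beta|^2+R(\beta).
$$

Here $R$ is any finite convex function, $\lambda\ge0$, and $B_k=X_{-k}^TX_{-k}+\lambda I$ is invertible. This includes the elastic net, also when $p>n$. It includes the lasso and group lasso when the training designs have full column rank.

Suppose that a change $\Delta_y$ in $y_{-k}$ changes $\hat\beta$ by $\Delta_\beta$. Monotonicity of the subdifferential of $R$ gives

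$$
\Delta_\beta^TB_k\Delta_\beta\le\Delta_y^TX_{-k}\Delta_\beta\le|\Delta_y|\,(\Delta_\beta^TB_k\Delta_\beta)^{1/2}.
$$

Hence each $\tilde y_k$ is $L_0$-Lipschitz, where $L_0^2=\max_k\|X_kB_k^{-1}X_k^T\|$. We may take $L^2=KL_0^2$, and $\|J\|_F^2\le nL_0^2$. Suppose that $s^2\ge cn$ and that $L_0$ is bounded, as it is when $\|X\|^2=O(\lambda)$. Then $a=O(1)$, $\kappa=O(K)$ and $1/d=O(K/n)$. So (4) holds whenever $K^2+Ke^2=o(n)$.

4.1.3. *Shrunken marginal scores.* With $K=n$, let

$$
\tilde y_i=\sum_jX_{ij}\,\phi\Big(\sum_{l\ne i}X_{lj}\psi(y_l)\Big),\qquad |\psi|,|\psi'|,|\phi'|,|\phi''|\le1.
$$

Each gene is weighted by a smoothly thresholded measure of its association with the clipped response. Put $z=X^T\psi(y)$ and $W_{ij}=X_{ij}\phi'(z_j-X_{ij}\psi(y_i))$. Then $J$ is $WX^T\operatorname{diag}\psi'(y)$ with its diagonal set to zero, and $\|W-X\operatorname{diag}\phi'(z)\|_F^2\le\sum X_{ij}^4$. We may therefore take

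$$
L=2\|X\|\Big\{\|X\|+\Big(\sum X_{ij}^4\Big)^{1/2}\Big\}.
$$

This is bounded in probability if, for example, the $X_{ij}$ are independent $N(0,1/n)$ and $p=O(n)$. When $L$ is bounded, (4) holds if $s^2\ge cn$ and $e^2=o(n)$.

4.2. *The test.* The variance $v$ depends on the derivatives of the rule and on unknown parameters. The following procedure needs neither.

1. Run PV and obtain $t$, $u$ and $\hat\sigma$ as in (1).
2. Form the new response $y^+=y+\hat\sigma u$.
3. Run PV on $y^+$ with the same folds, refitting both the internal and the external model. Call the resulting statistic $t^+$.
4. Refer $t^*=t/\sqrt{t^+-t}$ to the standard normal distribution.

If $\tilde y$ came from an independent dataset, step 2 would leave $u$ and $\hat\sigma$ unchanged. Then $t^+=t+1$, and $t^*$ is the ordinary $t$-statistic. For a pre-validated predictor the rule reacts to the change in $y$, and this reaction measures the dependence between folds. Perturbing the response and refitting is a familiar way to estimate degrees of freedom [see Ye (1998)]. Here a single perturbation, chosen from the data, is enough.

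4.3. *Level and power.* We treat the null and nearby alternatives together. Let

$$
b=\frac{M\mu}{\sigma},\qquad \Delta=\frac{b^TE\tilde y}{\sigma s},
$$

with all expectations, including those in Section 3.2, taken under the true $\mu$. Under $H_0$ both $b$ and $\Delta$ vanish.

THEOREM 4. *Assume* (2), (4) *and $|b|^2=o(\min(d,n))$. Then*

$$
t^+-t-v\xrightarrow{P}0.
$$

*If $\liminf v>0$, then for every $z$,*

$$
\Pr(t^*>z)=\Phi(\Delta/\sqrt v-z)+o(1).
$$

*In particular, $t^*\xrightarrow{d}N(0,1)$ under $H_0$. Without any lower bound on $v$, for fixed $c,z>0$ and under $H_0$,*

$$
\limsup\Pr\big\{t>z\max(t^+-t,c)^{1/2}\big\}\le1-\Phi(z).
$$

PROOF. See Appendix A.4. □

Thus the test has the same limiting level and power as if $v$ were known.

**5. Discussion.** For a Lipschitz rule whose effective dimension is above the thresholds in (5), the bias of the standard test reduces to a single scale factor, and two runs of PV remove it. For this class of models, this answers the question of Höfling and Tibshirani (2008) about a general analytical test. Under Gaussian errors an exact test can also be obtained by simulating residuals, as in Shah and Bühlmann (2018). Like the permutation test, it needs at least about $1/\alpha$ runs to reject at level $\alpha$.

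The results have limits. They assume Gaussian errors with constant variance and a linear external model. Condition (2) excludes discontinuous steps such as keeping only the top genes, and the bound of Section 4.1.2 does not reach the leave-one-out lasso. Theorem 4 does not apply when $d$ is bounded; in the least squares model, Theorem 1 gives the reference distribution in that case. We do not claim that the exponent $1/4$ in Theorem 2 is optimal, and we have not studied small-sample accuracy by simulation.

## APPENDIX: PROOFS

**A.1. Least squares.**

PROOF OF THEOREM 1. Let $T=y^T\tilde y/|\tilde y|$. By passing to subsequences, we may assume that $p$ is fixed, that $m$ is fixed, or that both tend to infinity. Steps 2 and 3 show that $T$ converges in distribution in each case, so $T=O_P(1)$.

*Step 1: the external predictors.* Let $\theta_k=r/\sigma_k^2$ and $\varepsilon=(y-Z\theta)/\sqrt r$. Computing covariances shows that $\varepsilon\sim N(0,I)$ is independent of $Z$, and that

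$$
\varepsilon=\sqrt r\,y+\sqrt{1-r}\,\xi,
$$

with $\xi\sim N(0,I)$ independent of $(X,y)$. The $k$th entry of $Z^T\tilde y/|\tilde y|$ is $T$ plus an $N(0,\sigma_k^2)$ variable. Also, $Z^TZ/n$ has a positive definite limit. Hence $|\Pi\tilde y|/|\tilde y|=O_P(n^{-1/2})$. Since $|\Pi\varepsilon|=O_P(1)$,

$$
u^T\varepsilon=\sqrt r\,T+\sqrt{1-r}\,N+o_P(1),
$$

where $N=\xi^T\tilde y/|\tilde y|$ is standard normal and independent of $T$. Now $u^Ty=\sqrt r\,u^T\varepsilon$, and $\hat\sigma^2=r\{|M\varepsilon|^2-(u^T\varepsilon)^2\}/\nu\to r$ in probability. Therefore

$$
t=\sqrt r\,T+\sqrt{1-r}\,N+o_P(1). \tag{6}
$$

*Step 2: the case $m\to\infty$.* We compare $P$ with

$$
P_0=H-\frac pm(I-H)=\frac nm\Big(H-\frac pnI\Big),\qquad\|P_0\|_F^2=\frac{pn}m.
$$

Both matrices have trace zero. Write $h_i=H_{ii}$. Using $\sum_{j\ne i}H_{ij}^2=h_i(1-h_i)$, we get

$$
\|P-P_0\|_F^2=\frac{n^2}{m^2}\sum_i\Big(h_i-\frac pn\Big)^2\Big(1+\frac{h_i}{1-h_i}\Big).
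$$

Each $h_i$ is $\operatorname{Beta}(p/2,m/2)$, with mean $p/n$ and variance $2pm/\{n^2(n+2)\}$. For $m>2$, multiplying its density by $h/(1-h)$ gives $p/(m-2)$ times the $\operatorname{Beta}(p/2+1,m/2-1)$ density. The latter has mean $(p+2)/n$ and variance at most $2(m-2)/n^2$, so its second moment about $p/n$ is at most $2m/n^2$. It follows that

$$
\frac{E\|P-P_0\|_F^2}{\|P_0\|_F^2}\le\frac2{n+2}+\frac2{m-2}\to0.
$$

Given $X$, both $y^T(P-P_0)y$ and $|(P-P_0)y|$ have second moment at most $2\|P-P_0\|_F^2$. Hence both are $o_P(\|P_0\|_F)$.

With the independent variables $C_p=|Hy|^2$ and $C'_m=|(I-H)y|^2$, we have

$$
y^TP_0y=C_p-\frac pmC'_m,\qquad\frac{|P_0y|^2}{\|P_0\|_F^2}=\frac mn\,\frac{C_p}p+\frac pn\,\frac{C'_m}m.
$$

For fixed $p$ this gives $T\xrightarrow{d}Q_p$. If $p\to\infty$, the first expression is asymptotically normal with mean 0 and variance $2\|P_0\|_F^2$, and the second tends to 1. Then $T\xrightarrow{d}N(0,2)$, which is also the limit of $Q_p$. The limit laws are continuous, so (6) proves part (i).

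*Step 3: fixed $m$.* The range of $I-H$ is a uniformly distributed subspace of dimension $m$. We may therefore write $I-H=G(G^TG)^{-1}G^T$, where $G$ is an $n\times m$ standard Gaussian matrix independent of $y$, with rows $g_i$. Let $B=n(G^TG)^{-1}$, which tends to $I$ in probability. Let $A$ have rows $A_i=Bg_i/(g_i^TBg_i)$, and let $\omega=G^Ty/\sqrt n$. Then

$$
\tilde y=y-(I-D)^{-1}(I-H)y=y-\sqrt n\,A\omega,\qquad\max_i|g_i|\,\big|A_i-g_i/|g_i|^2\big|\xrightarrow{P}0.
$$

Suppose that $m\ge3$. Then $E|g_i|^{-2}=1/(m-2)$, and the law of large numbers gives

$$
A^TA/n\xrightarrow{P}c^2I,\qquad A^TG/n\xrightarrow{P}I/m,\qquad c^2=\frac1{m(m-2)}.
$$

Put $\zeta=A^Ty/(c\sqrt n)$. Given $G$, the pair $(\omega,\zeta)$ is Gaussian. It therefore converges to a jointly Gaussian pair of standard normal vectors with cross-covariance $\varrho I$, where $\varrho=1/(cm)=\sqrt{1-2/m}$. We have

$$
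|\tilde y|=cn|\omega|\{1+o_P(1)\},\qquad y^T\tilde y=n\{1-c\,\omega^T\zeta+o_P(1)\}.
$$

Consequently,

$$
T=\frac{m\varrho-\omega^T\zeta}{|\omega|}+o_P(1)\xrightarrow{d}-\varrho\,Q_m+\sqrt{1-\varrho^2}\,N',
$$

with $N'$ independent of $Q_m$.

Suppose that $m\le2$. Then $E|g_i|^{-2}=\infty$. By truncation and rotational invariance, the smallest eigenvalue of $n^{-1}\sum g_ig_i^T/|g_i|^4$ tends to infinity, and so does that of $A^TA/n$. Thus $x=A\omega$ satisfies $|x|/\sqrt n\to\infty$ in probability. On the other hand, $|G^Tx|\le|\omega|\sum|g_i||A_i|=O_P(n)$, so

$$
|(I-H)x|=O_P(\sqrt n)=o_P(|x|).
$$

Given $(G,\omega)$, the variable $y^Tx/|x|$ is normal. Its mean is $y^T(I-H)x/|x|=o_P(1)$, because $|(I-H)y|=O_P(1)$. Its variance is $|Hx|^2/|x|^2=1-o_P(1)$. Hence $T=-y^Tx/|x|+o_P(1)\xrightarrow{d}N(0,1)$.

In both cases, (6) gives part (ii). □

**A.2. General prediction rules.** Write $\|\cdot\|_2$ for the $L^2$ norm under $N(0,I_n)$, and $\lesssim$ for an inequality up to an absolute constant. For a vector field $w$ with Jacobian $\nabla w$, let $\delta(w)(x)=x^Tw(x)-\operatorname{div}w(x)$. We use three standard facts for functions $g$ and fields $w$ that are square integrable together with their first derivatives [see Nourdin and Peccati (2012), Bellec and Zhang (2021)]:

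$$
E\{g\,\delta(w)\}=E(w^T\nabla g),\qquad E\delta(w)^2=E|w|^2+E\operatorname{tr}\{(\nabla w)^2\},\qquad\operatorname{Var}g\le E|\nabla g|^2. \tag{7}
$$

The Ornstein–Uhlenbeck operator is

$$
U_\tau g(x)=E\,g\big(\exp(-\tau)x+\sqrt{1-\exp(-2\tau)}\,\xi\big),\qquad\xi\sim N(0,I_n).
$$

It multiplies the Hermite component $g_j$ of degree $j$ by $\exp(-j\tau)$. Since $E|\nabla g|^2=\sum_jj\|g_j\|_2^2$ and $\{1-\exp(-x)\}^2\le x$,

$$
\|g-U_\tau g\|_2\le\sqrt\tau\,\|\nabla g\|_2,\qquad\|\nabla U_\tau g\|_2\le\|\nabla g\|_2. \tag{8}
$$

Differentiating the Gaussian kernel gives $\nabla U_\tau g=\{\exp(2\tau)-1\}^{-1/2}E\{\xi g(\cdots)\}$, with the same argument of $g$ as above. By Bessel's inequality, for bounded measurable $g$,

$$
|\nabla U_\tau g|^2\le U_\tau(g^2)/\tau. \tag{9}
$$

The first lemma shows that, after smoothing, the quantity governing the normal approximation is nearly constant.

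LEMMA A1. *Let $f:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, let $S^2=E|f|^2+E\|\nabla f\|_F^2$, and let $0<\tau\le1$. Define*

$$
f_\tau=\exp(-\tau)U_\tau f,\qquad F_\tau=\delta(f_\tau),\qquad\Gamma_\tau=f_\tau^T\nabla F_\tau,\qquad V_\tau=EF_\tau^2.
$$

*Then $F_\tau=U_\tau\delta(f)$, $\|f-f_\tau\|_2\le\sqrt\tau\,S$ and*

$$
\|\Gamma_\tau-V_\tau\|_2\lesssim LS/\sqrt\tau.
$$

PROOF. The first claim holds because $\delta$ raises the Hermite degree by one. The second follows from $\|f-f_\tau\|_2^2\le\sum_j\tau(j+1)\|f_j\|_2^2=\tau S^2$.

Write $w=f_\tau$ and $A=\nabla w$. The field $w$ is smooth with bounded derivatives, and

$$
\|A\|\le L,\qquad E|w|^2+E\|A\|_F^2\le S^2.
$$

For a fixed vector $h$, symmetry of second derivatives shows that the directional derivative $\partial_hA$ is the Jacobian of $Ah=\exp(-2\tau)U_\tau(\nabla f\,h)$. Apply (9) to each coordinate of this field and sum. At every point,

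$$
\|\partial_hA\|_F\le L|h|/\sqrt\tau. \tag{10}
$$

Differentiating $F_\tau=x^Tw-\operatorname{tr}A$ gives $\partial_jF_\tau=w_j+\sum_i(x_iA_{ij}-\partial_iA_{ij})$. Also, $\operatorname{div}(Aw)=\sum_{i,j}(\partial_iA_{ij})w_j+\operatorname{tr}(A^2)$. This yields a decomposition that is standard in Malliavin calculus [see, e.g., Privault (2015)]:

$$
\Gamma_\tau=|w|^2+\operatorname{tr}(A^2)+\delta(Aw).
$$

We bound the variance of each term using (7).

- The gradient of $|w|^2$ has norm at most $2L|w|$.
- Since $\partial_h\operatorname{tr}(A^2)=2\operatorname{tr}(A\,\partial_hA)$, (10) bounds the norm of the gradient of $\operatorname{tr}(A^2)$ by $2L\|A\|_F/\sqrt\tau$.
- We have $|Aw|\le L|w|$ and $\nabla(Aw)=A^2+\partial_hA|_{h=w}$. By (10), $\|\nabla(Aw)\|_F\le L\|A\|_F+L|w|/\sqrt\tau$.

So each term has variance $\lesssim L^2S^2/\tau$. Finally, $E\Gamma_\tau=V_\tau$ by (7). □

We apply the lemma to

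$$
f(\varepsilon)=M\tilde y(\mu+\sigma\varepsilon)/\sigma,\qquad\text{and put }F=\varepsilon^Tf.
$$

Here $\nabla f=MJ$, $E|f|^2=s^2$ and $S^2\le as^2$. By (7), $E\delta(f)^2=vs^2$, so $0\le v\le a$. Set

$$
\eta=(a\kappa/d)^{1/4},\qquad\eta'=\eta+e/\sqrt d,\qquad\tau=\eta^2/\kappa.
$$

The next lemma uses the fold structure to control the cost of smoothing. It does not require $H_0$.

LEMMA A2. *If $\eta'\le1$, then*

$$
\|F-F_\tau\|_2+\big|\sqrt{V_\tau}-s\sqrt v\big|+\sqrt\tau\,\|\nabla F_\tau\|_2\lesssim\eta's,\qquad\|\Gamma_\tau-V_\tau\|_2\lesssim\eta s^2, \tag{11}
$$

$$
\operatorname{dist}(F/s,\sqrt v\,N)\lesssim\eta',\qquad\|F\|_2\le2\sqrt a\,s,\qquad\big\||f|-s\big\|_2\le\sqrt2\,L. \tag{12}
$$

PROOF. Note that $d\ge1$, $\tau\le1$ and $eL\le s$. Since $\operatorname{tr}J=0$,

$$
|\operatorname{div}f|=|\operatorname{tr}(\Pi J)|\le eL.
$$

Thus $\delta(f)$, which need not even be continuous, differs by at most $eL$ from the locally Lipschitz function $F$. This gives the bound on $\|F\|_2$. From $\nabla F=f+J^T\varepsilon-J^T\Pi\varepsilon$ we get

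$$
\|\nabla F\|_2\le s+\sqrt\kappa\,s+L\sqrt e\le3\sqrt\kappa\,s.
$$

Now $F_\tau=U_\tau F-U_\tau\operatorname{div}f$. By (8) and (9), each of $\|F-F_\tau\|_2$, $\|\delta(f)-F_\tau\|_2$ and $\sqrt\tau\|\nabla F_\tau\|_2$ is at most $3\eta s+2eL$. The second of these also bounds $|\sqrt{V_\tau}-s\sqrt v|$. Moreover,

$$
LS/\sqrt\tau\le s^2\sqrt{a\kappa/d}\,/\eta=\eta s^2.
$$

Together with Lemma A1, this proves (11).

Take $N$ independent of $\varepsilon$, and let $W_\theta=\{\sqrt\theta F_\tau+\sqrt{(1-\theta)V_\tau}\,N\}/s$. Integrating by parts in $\varepsilon$ and in $N$ gives, for $0<\theta<1$,

$$
\frac{\mathrm d}{\mathrm d\theta}E\varphi(W_\theta)=\frac1{2s^2}E\{\varphi''(W_\theta)(\Gamma_\tau-V_\tau)\}.
$$

Hence $\operatorname{dist}(W_1,W_0)\lesssim\eta$. By (11), replacing $F_\tau$ by $F$ and $\sqrt{V_\tau}$ by $s\sqrt v$ costs $\lesssim\eta'$.

Lastly, $E(|f|-s)^2=2s(s-E|f|)\le2\operatorname{Var}|f|\le2L^2$. □

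PROOF OF THEOREM 2. Since the distance is at most 2, we may assume that $\eta'\le1$. Let $W=F/s$ and $R=|M\varepsilon|^2/\nu-1$, so that $\|R\|_2\lesssim n^{-1/2}$. Under $H_0$,

$$
t=\frac F{|f|}\Big(1+R-\frac{F^2}{\nu|f|^2}\Big)^{-1/2}.
$$

Consider the event on which $|f|\ge s/2$, $|R|\le1/4$ and $W^2\le\nu/16$. By (12), its complement has probability $\lesssim1/d+a/n$. On the event,

$$
|t-W|\lesssim|W|\Big(\Big|\frac{|f|}s-1\Big|+|R|+\frac{W^2}n\Big).
$$

Use the Cauchy–Schwarz inequality for the first two terms, and $\min(1,|W|^3/n)\le W^2n^{-2/3}$ for the third. This gives

$$
E\min(1,|t-W|)\lesssim\sqrt{a/d}+\sqrt{a/n}+an^{-2/3}.
$$

The first term is at most $\eta$. If $a\le2$, the other two are $\lesssim n^{-1/2}$. If $a>2$, then $n\ge ad/2$ by (3), and they are $\lesssim d^{-1/2}+(a/d)^{1/3}\lesssim\eta$. The theorem now follows from (12). □

**A.3. Sharpness.**

PROOF OF THEOREM 3. Let $q=\min(K-1,\lfloor\sqrt n/2\rfloor)$. Set one fold aside and denote one of its responses by $y_0$. List the remaining observations by cycling through the other $K-1$ folds, with the larger folds first. Cut the first $q^2$ entries of the list into $q$ consecutive groups of size $q$. The members of each group then lie in different folds. Let $X$ record these labels.

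For a group $B$, put $Y_B=\sum_{i\in B}y_i$ and predict

$$
\tilde y_i=\frac1{\sqrt q}+\frac{\sin y_0}q\,\sin(Y_B-y_i),\qquad i\in B.
$$

All other predictions are 0. Each prediction uses only responses outside its own fold.

The Jacobian consists of $q$ diagonal blocks of size $q\times q$ and one further column with $q^2$ entries. All entries are at most $1/q$ in absolute value. Hence $\|J\|\le2$ and $\|J\|_F^2\le q+1$. Also, $\big||\tilde y|-\sqrt q\big|\le1$. So $d\sim q/4$ and $a\le2+o(1)$.

We have

$$
\frac{y^T\tilde y}{\sqrt q}=\frac1{\sqrt q}\sum_B\Big(\frac{Y_B}{\sqrt q}+\xi_B\sin y_0\Big),\qquad\xi_B=\frac1q\sum_{i\in B}y_i\sin(Y_B-y_i).
$$

The variable $\xi_B$ has mean 0 and fourth moment at most 3. It is an even function of $y$, so it is uncorrelated with $Y_B$. Expand the sine, and use $E(y_i\cos y_i)=0$ and $E(y_i\sin y_i)=\exp(-1/2)$. This gives

$$
\|\xi_B+\exp(-1/2)\cos Y_B\|_2=O(q^{-1/2}).
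$$

Therefore $E\xi_B^2\to\exp(-1)/2$.

Given $y_0$, the $q$ summands are independent, and Lyapunov's theorem gives a normal limit with variance $1+\frac12\exp(-1)\sin^2y_0$. Since $\hat\sigma\to1$ in probability, the stated limit for $t$ follows. It is a nondegenerate scale mixture of normals, so its kurtosis exceeds 3. □

**A.4. The analytical test.** We keep the notation of Appendix A.2 and assume the conditions of Theorem 4, so that $\eta'\to0$. Regard

$$
u=\frac f{|f|},\qquad\rho=\frac{\hat\sigma}\sigma=\frac{|(M-uu^T)(\varepsilon+b)|}{\sqrt\nu},\qquad w=\rho u
$$

as functions of $\varepsilon$. The second run of PV replaces $\varepsilon$ by $\varepsilon+w$. By (12) and $|b|^2=o(n)$,

$$
F/s=O_P(1),\qquad|f|/s\xrightarrow{P}1,\qquad\rho\xrightarrow{P}1. \tag{13}
$$

The perturbation depends on the data, so bounds at $\varepsilon$ do not automatically hold at $\varepsilon+w$. The following lemma transfers them by a Gaussian change of variables, as in Ramer (1974).

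LEMMA A3. *For any sequence of Borel functions $\Psi\ge0$,*

$$
\Psi(\varepsilon+w)+\int_0^1\Psi(\varepsilon+\theta w)\,\mathrm d\theta=O_P\{E\Psi(\varepsilon)\}.
$$

PROOF. The open set $\Omega=\{|\varepsilon|<2\sqrt n,\ |f|>s/2\}$ has probability tending to 1. The restriction of $u$ to $\Omega$ is $4L/s$-Lipschitz. It follows that, for large $n$, the restrictions of $\rho$ and $w$ to $\Omega$ are bounded by an absolute constant and are $\ell$-Lipschitz, where

$$
\ell\lesssim d^{-1/2}+n^{-1/2}\to0.
$$

Once $\ell\le1/2$, the map $x\mapsto x+\theta w(x)$ is injective on $\Omega$ for each $\theta\in[0,1]$. The change of variables formula for Lipschitz maps gives

$$
E\{1_\Omega\,\Lambda_\theta\,\Psi(\varepsilon+\theta w)\}\le E\Psi(\varepsilon),\qquad\Lambda_\theta=|\det(I+\theta\nabla w)|\exp\big(-\theta\varepsilon^Tw-\tfrac12\theta^2|w|^2\big). \tag{14}
$$

For complex $z$ with $|z|\le1/2$ we have $\log|1+z|\ge\operatorname{Re}z-|z|^2$. Also, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. Hence

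$$
\log\inf_\theta\Lambda_\theta\ge-|\operatorname{tr}\nabla w|-\|\nabla w\|_F^2-|\varepsilon^Tw|-|w|^2/2.
$$

Almost everywhere on $\Omega$,

$$
\nabla w=\frac\rho{|f|}(I-uu^T)MJ+u(\nabla\rho)^T.
$$

Therefore $|\operatorname{tr}\nabla w|\lesssim(e+1)L/s+\ell\to0$. Since $a$ is bounded, $\|\nabla w\|_F\lesssim\|J\|_F/s+\ell=O_P(1)$. By (13), $\varepsilon^Tw=\rho F/|f|=O_P(1)$. Thus $1/\inf_\theta\Lambda_\theta=O_P(1)$. The lemma follows from Markov's inequality, applied to (14) at $\theta=1$ and to its integral over $\theta$. □

PROOF OF THEOREM 4. We first find the change in $F$. With $\varepsilon_\theta=\varepsilon+\theta w$,

$$
F_\tau(\varepsilon+w)-F_\tau(\varepsilon)=\frac\rho{|f|}\int_0^1f(\varepsilon)^T\nabla F_\tau(\varepsilon_\theta)\,\mathrm d\theta.
$$

With probability tending to 1 we have $|w|=\rho\le2$, and then $|f(\varepsilon)-f(\varepsilon_\theta)|\le2L$. On this event the integrand differs from $V_\tau$ by at most $\Psi(\varepsilon_\theta)$, where

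$$
\Psi=|\Gamma_\tau-V_\tau|+|\nabla F_\tau|\,(|f-f_\tau|+2L).
$$

By Lemma A1, $\|f-f_\tau\|_2\le\sqrt{a\tau}\,s$. Also, $L/\sqrt\tau=\eta s/\sqrt a\le s$. So (11) and the Cauchy–Schwarz inequality give $E\Psi\lesssim\sqrt a\,\eta's^2=o(s^2)$. By (11) again, $E|F-F_\tau|=o(s)$ and $V_\tau=s^2\{v+o(1)\}$. Apply Lemma A3 to $\Psi$ and to $|F-F_\tau|$, and use (13). We obtain

$$
F(\varepsilon+w)-F(\varepsilon)=s\{v+o_P(1)\}. \tag{15}
$$

Now write $t=A/B$, where $A=(F+b^Tf)/s$ and $B=\rho|f|/s$. Let $A^+$ and $B^+$ be their values at $\varepsilon+w$. The change in $b^Tf/s$ is at most $\rho|b|/\sqrt d=o_P(1)$. By (15), $A^+-A=v+o_P(1)$.

Lemma A3, applied to the indicator of the complement of $\Omega$, shows that $\varepsilon+w\in\Omega$ with probability tending to 1. The Lipschitz bounds on $\Omega$ then give $B^+-B=O_P(d^{-1/2}+n^{-1/2})$. By (13), $B\to1$ in probability and $A=O_P(1+|b|)$. Since $v$ is bounded,

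$$
t^+-t=\frac{A^+-A}{B^+}+A\Big(\frac1{B^+}-\frac1B\Big)=v+o_P(1)+O_P\big\{(1+|b|)(d^{-1/2}+n^{-1/2})\big\}.
$$

The last term is $o_P(1)$, which proves the first claim.

By (7), $\operatorname{Var}(b^Tf/s)\le|b|^2/d\to0$, while $E(b^Tf/s)=\Delta$. Hence

$$
t=\{F/s+\Delta+o_P(1)\}\{1+o_P(1)\}.
$$

Every subsequence has a further subsequence along which $v$ converges to some $v_0$ and $\Delta$ converges in $[-\infty,\infty]$. Along it, $F/s\xrightarrow{d}N(0,v_0)$ by (12), and $t^+-t\to v_0$ in probability. The remaining claims follow from Slutsky's theorem. □
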